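# Gauge Drift: Divergence of Adam on Linear Factorization Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear factorization block $W=BA$, one factor can tend to infinity while the product stays fixed. This possibility motivates optimizers such as Stiefel-AdamW, although gradient flow never realizes it. We prove that Adam does. Skewness of the gradient noise drives Adam along the gauge orbit. For every $\beta_2$ sufficiently close to one, and with decreasing learning rates, a factor can diverge with high probability even if training starts at a global minimizer. For rank-one blocks, including the hidden units of two-layer ReLU and gated networks, this occurs for generic label noise when the stabilizer $\varepsilon$ is zero; for $\varepsilon>0$ the growth continues to order $\varepsilon^{-1/2}$. For every rank, divergence occurs on an open set of least-squares problems, also with $\varepsilon>0$. The drift harms the loss as well. With $\delta=1-\beta_2$ and a small constant learning rate, the excess loss of AdamW rises to order at least $\delta/\log(1/\delta)$, while a Stiefel constraint keeps it at $O(\delta^2)$.

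## 1. Introduction

Products $W=BA$ of two trainable matrices occur in LoRA adapters, compressed layers and attention heads. The loss is unchanged by the gauge transformations $(B,A)\mapsto(BM,M^{-1}A)$, so each minimizer lies on an unbounded orbit of minimizers. Zangrando, Sutti and Tudisco [ZST26] point out that a factor may diverge along this orbit. Their optimizer, Stiefel-AdamW, prevents this by imposing $AA^\top=I$.

Their argument leaves two questions open. Does AdamW actually travel along the orbit to infinity? Does the constraint provably improve the loss? The geometry alone answers neither. Gradient flow has the same orbits, but it conserves $B^\top B-AA^\top$ [DHL18], so its factors are bounded whenever their product is.

We answer both questions affirmatively. Three parameters suffice to see the effect. Let $y\in\{0,1\}^2$ record two independent coin flips with success probability $1/3$, and consider
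$$\ell(b,a;y)=\tfrac12|ba-y|^2,\qquad b\in\mathbb R,\quad a\in\mathbb R^2. \tag{1.1}$$
Start Adam at the minimizer $b=1$, $a=(\frac13,\frac13)$, with $\beta_2$ close to one, a small $\varepsilon>0$, and small learning rates $\eta/\sqrt t$. With probability at least $1-\eta$, the factor $b_t$ tends to infinity like $t^{1/4}$.

The reason is that each coordinate of Adam comes to rest at a slightly biased value of the product, and the bias depends on the skewness of that coordinate's gradient. The gradient of $b$ averages two coins, whereas the gradient of $a_j$ sees one. The factors therefore disagree about the product, and each keeps undoing the other's correction.

**Contributions.**

1. We prove factor blow-up for the discrete stochastic algorithm, with momentum, fixed $\beta_2$ and an infinite time horizon, and determine its rate (Theorem 4.3 and Corollary 4.4).
2. We show that blow-up is generic for rank-one blocks and occurs robustly at every rank (Theorem 4.5).
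3. We prove a nearly quadratic separation between the excess losses of AdamW and Stiefel-AdamW (Theorem 4.6).

## 2. Related Work

**Convergence and Divergence of Adam.** Reddi, Kale and Kumar [RKK18] construct problems, depending on the momentum parameters, on which Adam [KB15] misses the minimizer. Zhang et al. [ZLC+26] fix a globally smooth problem and prove convergence to a neighborhood of stationarity for large $\beta_2$. Their examples of divergence to infinity require $\beta_2$ to be small relative to the problem. Dereich and Jentzen [DJ24] describe the limits of Adam as zeros of an averaged vector field. Dereich et al. [DDJW25] show that asymmetric data displace these limits. For strongly convex problems they bound the displacement by $O(1-\beta_2)$, assuming bounded iterates.

**Motion along Manifolds of Minimizers.** Li, Wang and Arora [LWA22] derive a slow diffusion for SGD along such a manifold. Li, Wen and Lyu [LWL25] do so for Adam, on a compact manifold and over $O(\eta^{-2})$ steps. Zhang et al. [ZWLL26] refine this analysis and distinguish several scalings of the hyperparameters.

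**Gauge Symmetry.** Adam is known not to be gauge equivariant [Sin26]. Shirodkar [Shi26] reports drift along symmetry orbits in trained networks and designs an equivariant preconditioner. The analysis in [ZST26] shows that gradients are unbounded on unconstrained fibers and bounded on Stiefel fibers. Its regret bound assumes bounded iterates and an alignment condition.

**Relation to Prior Work.** The bias caused by asymmetric noise [DDJW25] and the projection of a drift onto a manifold of minimizers [LWA22, LWL25, ZWLL26] are existing ideas. To our knowledge, the divergence theorems and the loss separation are new. They do not follow from limit theorems on compact sets: the effective learning rates of the two factors separate without bound, and the estimates must be uniform in their ratio.

## 3. The Mechanism: Gauge Drift

### 3.1. Problem Setup

A model has finitely many blocks $W_k=B_kA_k$, with inner dimensions $r_k$, and possibly other parameters $\phi$. Write $\theta=(B,A,\phi)$, where $B=(B_k)_k$ and $A=(A_k)_k$. The sample loss is $\ell(\theta,\xi)$, its gradient is $g(\theta,\xi)$, and $f=\mathbb E\ell$. Fix a minimizer $\theta^*$ with $\operatorname{rank}W_k^*=r_k$, put $f^*=f(\theta^*)$, and let
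$$\Gamma=\bigl\{\bigl((B_k^*M_k)_k,\,(M_k^{-1}A_k^*)_k,\,\phi^*\bigr):\det M_k>0\bigr\}.$$
A point $p\in\Gamma$ is determined by its component $p_B$, which ranges over an open subset of a linear space. We view the rescaling $S_R(B,A,\phi)=(RB,A/R,\phi)$ as a diagonal matrix. Gauge invariance gives
$$g(S_R\theta,\xi)=S_R^{-1}g(\theta,\xi). \tag{3.1}$$
Products, powers and quotients of vectors are entrywise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\asymp$ for equality up to positive constant factors.

### 3.2. Description of the Algorithms

Put $\delta=1-\beta_2$, $g_t=g(\theta_t,\xi_t)$ and $m_0=v_0=0$. AdamW [LH19] is
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+\delta g_t^2,$$
$$u_t=\frac{m_t}{\sqrt{v_t+\varepsilon}},\qquad \theta_{t+1}=\theta_t-\eta_t(u_t+\lambda\theta_t),$$
with $0/0=0$. Adam is the case $\lambda=0$. As in [ZST26], we omit bias correction and place $\varepsilon$ under the root, so the customary stabilizer corresponds to $\varepsilon=10^{-16}$. We take $\eta_t=\eta t^{-\alpha}$ with $0\le\alpha<1$.

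Stiefel-AdamW uses the same moments and the same updates for $B$ and $\phi$. It keeps $A_kA_k^\top=I$ by updating each $A_k$ according to
$$A_{t+1}=\operatorname{Retr}_{A_t}\bigl(-\nu\eta_t\,\mathrm P_{A_t}u_t^A\bigr),\qquad \mathrm P_AZ=Z-\operatorname{sym}(ZA^\top)A .$$
Here $\operatorname{Retr}$ is any smooth retraction. We allow a fixed learning-rate ratio $\nu$; [ZST26] takes $\nu=1$.

### 3.3. The Drift Field

Define
$$\sigma(\theta)=\sqrt{\mathbb E\,g(\theta,\xi)^2+\varepsilon},\qquad \kappa(\theta)=\frac{\mathbb E\,g(\theta,\xi)^3}{\sigma(\theta)^2}.$$
The sample $g_t$ enters both the numerator and the denominator of $u_t$. Near a minimizer this gives $\sigma\,\mathbb Eu_t\approx\nabla f-\frac\delta2\kappa$; the precise statement is (A.3). At an isolated nondegenerate minimizer, a displacement of order $\delta$ cancels the bias. On a factorization block, however, $\nabla f$ is orthogonal to the gauge directions, while $\kappa$ need not be.

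The part that cannot be cancelled defines the *gauge drift* $V(p)\in \mathrm T_p\Gamma$:
$$\langle\sigma(p)V(p),\zeta\rangle=\langle\kappa(p),\zeta\rangle\qquad\text{for all }\zeta\in \mathrm T_p\Gamma. \tag{3.2}$$
Its natural time is $\tau_t=\frac\delta2\sum_{s<t}\eta_s$. We measure growth against the function $R(\tau)$ given by
$$\dot R=1/\chi(R),\qquad R(0)=1,\qquad \chi(R)=1+\sqrt\varepsilon\,R,$$
and write $R_t=R(\tau_t)$. Thus $R=1+\tau$ if $\varepsilon=0$, and $R$ eventually grows like $\sqrt\tau$ if $\varepsilon>0$.

## 4. Theoretical Guarantees

### 4.1. Factor Blow-Up

**Assumptions 4.1.**

- **(H1)** The samples or minibatches $\xi_t$ are i.i.d. and take finitely many values. On a gauge-invariant neighborhood of $\Gamma$, each $\ell(\cdot,\xi)$ is a $C^3$ function of $((W_k)_k,\phi)$.
- **(H2)** The point $\theta^*$ is a local minimizer of $f$, and $\ker\nabla^2f(\theta^*)=\mathrm T_{\theta^*}\Gamma$.
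- **(H3)** Every coordinate is noisy: $\mathbb E\,g_i(p,\xi)^2>0$ for all $i$ and all $p\in\Gamma$.

By gauge invariance, (H2) holds at every point of $\Gamma$. The next definition concerns only the deterministic field $V$. We verify it in Section 4.2.

**Definition 4.2.** A *$\gamma$-path* is a locally Lipschitz curve $p(\tau)$ in $\Gamma$ with $p(0)=\theta^*$ and $|\dot p_B-V_B(p)|\le\gamma\dot R$ almost everywhere. Let $K\subset\Gamma$ be compact, with $\theta^*\in K$. We say that $\theta^*$ *escapes up to* $\bar R\le\infty$, with constants $(K,\gamma)$, if every $\gamma$-path satisfies $p(\tau)\in S_{R(\tau)}K$ as long as $R(\tau)\le\bar R$.

**Theorem 4.3 (Factor blow-up).** *Under Assumptions 4.1, fix $\beta_1,\alpha\in[0,1)$, $K$ and $\gamma>0$. There are $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $0<\eta\le\delta^3$, $\varepsilon\in[0,1]$ and $\lambda\ge0$. Suppose that $\theta^*$ escapes up to $\bar R$ with constants $(K,\gamma)$, and start AdamW with $|\theta_1-\theta^*|\le c\sqrt\delta$. Let $T\le\infty$ be the first $t$ at which one of the inequalities*
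$$R_t\le\bar R,\qquad \eta_tR_t\log(R_t/\eta)\le c\delta,\qquad \lambda R_t\chi(R_t)\le c\delta \tag{4.1}$$
*fails. With probability at least $1-\eta$, there is a $\gamma$-path $p$ such that*
$$\bigl|S_{R_t}^{-1}\bigl(\theta_t-p(\tau_t)\bigr)\bigr|\le\sqrt\delta\qquad\text{for all }t<T.$$
*In particular, for these $t$, all singular values of each $B_k$ are $\asymp R_t$, those of each $A_k$ are $\asymp1/R_t$, and $|W_k-W_k^*|=O(\sqrt\delta)$.*

**Corollary 4.4 (Divergence).** *In Theorem 4.3, let $\lambda=0$ and $\bar R=\infty$. Assume either $\frac12<\alpha<1$, or $\alpha=\frac12$ and $\varepsilon\ge e^{-1/\eta}$. For small enough $\delta_0$, with probability at least $1-\eta$, every $B_k$ diverges. Its singular values grow like $t^{1-\alpha}$ if $\varepsilon=0$, and like $t^{(1-\alpha)/2}$ if $\varepsilon>0$.*

Both proofs are in Appendix A. The problem is fixed before the hyperparameters, so moving $\beta_2$ closer to one or reducing $\eta$ only delays the divergence. Weight decay does bound the iterates. Even so, for small $\eta$ and $\varepsilon$, the factors reach size of order $\delta/\lambda$.

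### 4.2. Prevalence of Blow-Up

For a rank-one block, define its *skew imbalance*
$$\mathcal A_k=\langle B_k^*,\kappa^{B_k}(\theta^*)\rangle-\langle A_k^*,\kappa^{A_k}(\theta^*)\rangle,\qquad\text{evaluated with }\varepsilon=0.$$
This number is constant on $\Gamma$. Transposing a block exchanges its factors and changes the sign of $\mathcal A_k$. Hence a nonzero imbalance can always be taken positive, and its original sign tells which factor grows.

To discuss genericity, consider least squares, $\ell=\frac12|F_\theta(x)-y|^2$, with finitely many inputs $x\in\mathbb R^n$. Assume that, given $x$, the residual $e=F_{\theta^*}(x)-y\in\mathbb R^m$ has mean zero and positive definite covariance. Keep these covariances fixed and vary the *skewness*
$$\mathsf T=\bigl(\mathbb E[e^{\otimes3}\mid x]\bigr)_x .$$
Every family of symmetric tensors arises from finitely supported labels (Appendix B), and $f$ does not depend on $\mathsf T$.

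**Theorem 4.5 (Prevalence).** *In each escape statement below, $K$ and $\gamma$ are independent of $\varepsilon$.*

*(a) Under Assumptions 4.1, suppose that all blocks have rank one and all $\mathcal A_k>0$. Then $\theta^*$ escapes up to $\bar R=c_0/\sqrt\varepsilon$ for some $c_0>0$, with $\bar R=\infty$ when $\varepsilon=0$. In example (1.1), $\bar R=\infty$ for all $\varepsilon\in[0,\frac19]$.*

*(b) Consider least squares with $F_\theta(x)=\sum_kb_k\,\psi_k(x;\phi)\,\langle a_k,x\rangle$, under Assumptions 4.1. If each $b_k^*$ has at least two nonzero entries, then all $\mathcal A_k$ are nonzero for $\mathsf T$ outside a finite union of hyperplanes.*

*(c) Consider least squares with $F_\theta(x)=BAx$ and any rank $r$. Suppose that no nonzero cubic form vanishes on all inputs, and that the row space of $W^*$ contains no coordinate vector. Then Assumptions 4.1 hold, and:*

- *(i) for all $\mathsf T$ in a nonempty open cone and all large $R_0$, the minimizer $S_{R_0}\theta^*$ escapes up to $\bar R=\infty$ for every $\varepsilon\in[0,1]$;*
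- *(ii) for $\varepsilon=0$ and almost every $\mathsf T$, the field $V$ has no zero on $\Gamma$.*

The proof is in Appendix B. Part (b) covers rank-one regression and SwiGLU layers. It also covers ReLU units when no input lies on a kink, because the gates $\mathbf 1\{\langle a_k,x\rangle>0\}$ are then locally constant.

In (c)(ii), every point of $\Gamma$ trivially escapes up to some $\bar R>1$, for all small $\gamma$. Theorem 4.3 then shows that Adam moves away from any given minimizer in $\Gamma$ by a distance independent of $\delta$ and $\eta$.

### 4.3. Separation from Stiefel-AdamW

A step of size $\eta$ in $A$ changes the product by about $\eta R_t$. The drift therefore raises the effective learning rate, and the loss rises with it. Let $\Gamma_{\rm St}$ be the compact set of points of $\Gamma$ with $A_kA_k^\top=I$ for all $k$.

**Theorem 4.6 (Loss separation).** *Under Assumptions 4.1, fix $\beta_1\in[0,1)$ and $Q\ge3$. Let $\delta$ be small enough, and use a constant learning rate with*
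$$\delta^Q\le\eta\le\delta^3,\qquad\lambda\le\eta,\qquad\varepsilon\le\eta^2.$$
*Each of the following holds with probability at least $1-2\eta$, with constants independent of $\delta,\eta,\lambda,\varepsilon$.*

*(a) Suppose that $\theta^*$ escapes up to $\delta/\eta$ with fixed constants $(K,\gamma)$, as in Theorem 4.5(a) or (c)(i). Start AdamW as in Theorem 4.3. For a deterministic $T_1\asymp\eta^{-2}/\log(1/\delta)$,*
$$\frac1{T_1}\sum_{t=T_1}^{2T_1-1}\bigl(f(\theta_t)-f^*\bigr)\ \ge\ \frac{c'\delta}{\log(1/\delta)}.$$

*(b) There is $\nu_0>0$, depending only on the problem, such that for each fixed $\nu\in(0,\nu_0]$, Stiefel-AdamW started at a feasible point within $\delta$ of $\Gamma_{\rm St}$ satisfies*
$$f(\theta_t)-f^*\le C\delta^2\qquad\text{for all }t\le e^{c'/\delta}.$$

The proof is in Appendix C. The horizon in (b) contains the window in (a), and both methods may start from the same weights $W^*$. Part (b) assumes neither bounded iterates nor alignment. In example (1.1) it holds with $\nu=1$.

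## 5. Conclusions, Limitations, and Future Work

Gauge symmetry turns the small bias of Adam into a persistent motion. This motion sends factors to infinity and increases the loss, and a Stiefel constraint prevents both effects.

The results concern runs started near a nondegenerate minimizer. The thresholds $\delta_0$ and $\nu_0$ depend on the problem, and we have not measured the size of the drift in large models. For rank at least two, blow-up is proved on an open set of problems and from unbalanced initial points; whether it is generic remains open. Theorem 4.6 also does not describe AdamW after time $2T_1$.

## A. Proof of Theorem 4.3

The constants $C,c'$ and all implied constants depend only on the problem, $K$, $\beta_1$ and $\alpha$. We first choose a small $\vartheta>0$, depending also on $\gamma$, and set
$$c=\vartheta^4,\qquad\rho=\vartheta\sqrt\delta,\qquad\Delta=\vartheta\rho.$$
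We then take $\delta_0$ small in terms of $\vartheta$. Let $K'$ be a compact neighborhood of $K$ in parameter space on which the losses are $C^3$ and $\mathbb Eg_i^2\ge\sigma_0^2>0$. Write $\mathbb E_t$ for expectation over $\xi_t$ given the past.

The proof is an induction on time, and every object is constructed from the past. The inductive claims keep $S_{R_t}^{-1}\theta_t$ in $K'$. Martingale differences are set to zero from the first time a claim fails. We apply Lemmas A.1 and A.2, stated after the proof, to a bounded number of scalar martingales. We work on the event where their conclusions hold, which has probability at least $1-C\eta^3\ge1-\eta$.

Since $\frac\delta2\eta(t-1)t^{-\alpha}\le\tau_t\le2R_t^2$, the logarithm in those lemmas satisfies $\log(t/\eta)\le C\log(R_t/\eta)$.

**Step 1: one update.** With $S=S_{R_t}$, put
$$\tilde\theta_t=S^{-1}\theta_t,\quad\tilde g_t=Sg_t=g(\tilde\theta_t,\xi_t),\quad\mu_t=\nabla f(\tilde\theta_t),\quad\sigma_t=S\sigma(\theta_t),\quad\kappa_t=S\kappa(\theta_t),$$
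$$\bar m_t=Sm_{t-1},\qquad\bar v_t=S^2v_{t-1},\qquad w_t=S^2(v_{t-1}+\varepsilon).$$
Because $1\le R_t/R_s\le1+\delta\eta(t-s)$ for $s\le t$, the vectors $\bar m_t$ and $\bar v_t$ are bounded. Cauchy–Schwarz applied to the sum defining $m_t$ gives $|u_t|\le C\delta^{-1/2}$. Moreover, $(\sigma_t)_i\le C+\sqrt\varepsilon S_{ii}$ and $\sqrt\varepsilon|Su_t|\le|Sm_t|\le C$, and likewise for $u_{t-1}$. Therefore
$$|\sigma_tu_t|+|\sigma_tu_{t-1}|\le C\delta^{-1/2}. \tag{A.1}$$

We remove the momentum by a standard substitution (see, e.g., [CLSH19]). Let $\hat\beta=\beta_1/(1-\beta_1)$ and $d_t=u_t+\hat\beta(u_t-u_{t-1})$. With $w_t'=w_t+\delta(\tilde g_t^2-\bar v_t)$, whenever $w_t>0$,
$$d_t=\frac{\tilde g_t}{\sqrt{w_t'}}+\hat\beta\bar m_t\Bigl(\frac1{\sqrt{w_t'}}-\frac1{\sqrt{w_t}}\Bigr). \tag{A.2}$$
Let $\mathcal E_t=|w_t-\sigma_t^2|=|\bar v_t-\mathbb E_t\tilde g_t^2|$, and call $t$ *regular* if $\mathcal E_t\le\sigma_0^2/2$. At regular times, Taylor expansion gives
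$$\sigma_td_t=\frac{\sigma_t}{\sqrt{w_t}}\Bigl[\tilde g_t-\frac{\delta}{2w_t}(\tilde g_t+\hat\beta\bar m_t)(\tilde g_t^2-\bar v_t)\Bigr]+O(\delta^2).$$
Since $\kappa_t=\mathbb E_t\tilde g_t^3/\sigma_t^2$, it follows that
$$\sigma_td_t=\tilde g_t+O(\mathcal E_t+\delta),\qquad\sigma_t\mathbb E_td_t=\mu_t-\tfrac\delta2\kappa_t+O\bigl((\mathcal E_t+\delta)(|\mu_t|+\delta)\bigr). \tag{A.3}$$
Finally, let $N_0=0$ and $N_t=\beta_2N_{t-1}+\delta(\tilde g_t^2-\mathbb E_t\tilde g_t^2)$. From $\bar v_t=\delta\sum_{s<t}\beta_2^{t-1-s}S_{R_t/R_s}^2\tilde g_s^2$ we obtain
$$\mathcal E_t\le|N_{t-1}|+C\delta\sum_{s<t}\beta_2^{t-1-s}|\tilde\theta_s-\tilde\theta_t|+C\beta_2^t+C\eta. \tag{A.4}$$

**Step 2: windows.** Let $t_0=\lceil2\delta^{-1}\log(1/\delta)\rceil$, and let $t_{j+1}$ be the first $t$ with $R_t\ge(1+\Delta)R_{t_j}$. Each window $[t_j,t_{j+1}]$ has at least $1/\delta$ steps, and $R_{t_{j+1}}\le(1+2\Delta)R_{t_j}$.

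Suppose that $t_j<T$ and that a $\gamma$-path $p$ has been defined up to $\tau_{t_j}$, with endpoint $p_j$. In window $j$, write
$$R=R_{t_j},\quad\Omega=R\chi(R),\quad L=\log(R/\eta),\quad q=S_R^{-1}p_j,\quad x_t=S_R^{-1}\theta_t-q,$$
$$H=\nabla^2f(q),\quad\bar\sigma=S_R\sigma(p_j),\quad\bar\kappa=S_R\kappa(p_j),\quad\Lambda=S_R^{-1}\operatorname{diag}(\bar\sigma)^{-1}.$$
The escape hypothesis gives $q\in K$. Also $\tau_{t_{j+1}}-\tau_{t_j}\asymp\Delta\Omega$. Let $\Pi$ be the projector onto $\ker H=\mathrm T_q\Gamma$ that is orthogonal for $\langle\cdot,\Lambda^{-1}\cdot\rangle$. The inductive claims are that $p$ is a $\gamma$-path and that
$$|x_{t_j}|\le\sqrt\vartheta\,\rho,\qquad|\Pi x_{t_j}|\le\vartheta\Delta,\qquad|x_t|\le\rho\ \text{ throughout the window}. \tag{A.5}$$

Before $t_0$, the iterate moves by at most $C\eta\delta^{-1/2}t_0=o(\delta)$, and $\tau_{t_0}=o(\delta)$. Let $p$ follow $V$ exactly during this time. Then $|x_{t_0}|\le2\vartheta^4\sqrt\delta$, which gives the first two claims for $j=0$.

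Within a window the update is exactly
$$x_{t+1}=x_t-\eta_t\Lambda\bigl(Hx_t-\tfrac\delta2\bar\kappa+Z_t\bigr),\qquad Z_t:=\bar\sigma(u_t+\lambda\theta_t)-Hx_t+\tfrac\delta2\bar\kappa. \tag{A.6}$$

**Step 3: sums of the errors.** Suppose that the claims hold up to time $t$. In each window $\tilde\theta$ varies by $O(\rho)$, so $|\tilde\theta_s-\tilde\theta_t|\le C\rho(1+\delta(t-s))$ for $s\le t$. By (A.4),
$$\mathcal E_t\le|N_{t-1}|+C\sqrt\delta. \tag{A.7}$$
In particular, $|N_{t-1}|\ge\sigma_0^2/4$ at irregular times. Smoothness, (3.1) and (4.1) give
$$\bar\sigma/\sigma_t=1+O(\rho),\quad\kappa_t=\bar\kappa+O(\rho),\quad\mu_t=Hx_t+O(\rho^2),\quad|\lambda\bar\sigma\theta_t|\le C\lambda\Omega\le C\rho\sqrt\delta.$$
Use (A.3) at regular times and (A.1) at the others. This yields
$$Z_t=X_t+\hat\beta\bar\sigma(u_{t-1}-u_t)+O\bigl(\rho\sqrt\delta+\rho|N_{t-1}|+\delta^{-1/2}|N_{t-1}|^4\bigr),$$
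where $X_t=\bar\sigma(d_t-\mathbb E_td_t)\mathbf 1\{t\text{ regular}\}$ is a bounded martingale difference.

We claim that for $y\in\{\sqrt\delta,\vartheta\}$ and every interval $I$ of such times in the window,
$$\Bigl|\sum_{t\in I}Z_t\Bigr|\le C\Bigl(\rho y|I|+\frac L{\rho y}\Bigr). \tag{A.8}$$
For $X_t$, apply Lemma A.1 with $a=\rho y$. The second term telescopes to $O(\delta^{-1/2})$. For the remainder, use $|N|\le y+|N|^4/y^3$ and Lemma A.2. Its sum is at most
$$C\rho y|I|+C(\rho y^{-3}+\delta^{-1/2})(\delta^2|I|+L).$$
Now (A.8) follows from $\rho\le\sqrt\delta\le y$ and $\delta^{3/2}\le\rho y\le\sqrt\delta$.

Let $a_s\ge0$ be nonincreasing and $b_s\in[0,1]$ nondecreasing. Integrating over their level sets writes $(a_sb_s)$ as a mixture of indicators of intervals, of total mass at most $a_{t_j}$. Hence
$$\Bigl|\sum_sa_sb_sZ_s\Bigr|\le C\Bigl(\rho y\sum_sa_sb_s+\frac{a_{t_j}L}{\rho y}\Bigr). \tag{A.9}$$

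**Step 4: bounds uniform in $R$.** The diagonal matrix $G=(\Omega\Lambda)^{-1}$ has bounded positive entries, and its $B$-entries are bounded below. Tangent vectors at $q\in K$ satisfy $|\zeta_B|\ge c'|\zeta|$. If the columns of $U$ are an orthonormal basis of $\mathrm T_q\Gamma$, then $U^\top GU\succeq c'I$, and
$$\Pi=U(U^\top GU)^{-1}U^\top G,\qquad\Pi\Lambda=\Omega^{-1}U(U^\top GU)^{-1}U^\top.$$
Consequently,
$$\|\Pi\|\le C,\qquad\|\Pi\Lambda\|\le C/\Omega,\qquad\Pi\Lambda H^{1/2}=0,\qquad|(I-\Pi)x|\le C|H^{1/2}x|. \tag{A.10}$$
The last bound holds because $I-\Pi$ is bounded and vanishes on $\ker H$.

Rescaling (3.2) gives $V(p_j)=S_R\Pi\Lambda\bar\kappa$, and so
$$\chi(R)V_B(p_j)=\bigl[U(U^\top GU)^{-1}U^\top\bar\kappa\bigr]_B. \tag{A.11}$$
If $q$ moves by $O(\rho)$ in $\Gamma$ and $R$ changes by a factor $1+O(\rho)$, then $G$, $\bar\kappa$ and the tangent space change by $O(\rho)$. The same is then true of $\Pi$ and of $\chi(R)V_B$.

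**Step 5: closing the induction.** Assume that $|x_s|\le\rho$ for $t_j\le s<t$.

*Normal component.* On the range of $H$, the matrix $H^{1/2}\Lambda H^{1/2}$ has eigenvalues in $[c'/\Omega,CR]$. Let $z$ be a unit eigenvector with eigenvalue $\omega$, and put $\zeta=\omega^{-1}\Lambda H^{1/2}z$. Then $\Pi\zeta=0$ and $H^{1/2}\zeta=z$, so $|\zeta|\le C$ by (A.10). This bound prevents noise in the fast coordinates from overwhelming the slow ones. By (A.6), the scalar $n_s=\langle z,H^{1/2}x_s\rangle$ obeys
$$n_{s+1}=(1-\eta_s\omega)n_s-\eta_s\omega\bigl\langle\zeta,Z_s-\tfrac\delta2\bar\kappa\bigr\rangle,$$
and $\eta_s\omega\le1$ by (4.1). Apply (A.9) with
$$y=\vartheta,\qquad a_s=\eta_s\omega,\qquad b_s=\prod_{s<i<t}(1-\eta_i\omega).$$
Here $\sum_s a_sb_s\le1$ and $a_{t_j}L/(\rho\vartheta)\le Cc\delta/\Delta=C\Delta$. Summing over an eigenbasis and using $\delta\le\Delta$, we obtain
$$|(I-\Pi)x_t|\le C\exp\Bigl(-c'\frac{\tau_t-\tau_{t_j}}{\delta\Omega}\Bigr)|x_{t_j}|+C\Delta. \tag{A.12}$$

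*Tangential component.* Apply $\Pi$ to (A.6), and use (A.9) with $y=\sqrt\delta$, $a_s=\eta_s$, $b_s=1$. The errors $Z_s$ contribute at most
$$\frac C\Omega\Bigl(\vartheta(\tau_t-\tau_{t_j})+\frac{\eta L}{\vartheta\delta}\Bigr)\le C\vartheta\Delta,$$
because $\eta L/\Omega\le C\eta\log(1/\eta)$ and $\eta\le\delta^3$. Therefore
$$\Pi x_t=(\tau_t-\tau_{t_j})\Pi\Lambda\bar\kappa+O(\vartheta\Delta). \tag{A.13}$$
Together, (A.12) and (A.13) give $|x_t|\le C\sqrt\vartheta\rho\le\rho$. This is the third claim in (A.5).

*The next window.* Write $x=x_{t_{j+1}}$. Let $q'\in\Gamma$ have $q'_B=q_B+(\Pi x)_B$, so that $q'=q+\Pi x+O(\rho^2)$. Put $p_{j+1}=S_Rq'$, and interpolate $p_B$ linearly in $\tau$. By (A.11) and (A.13),
$$|\dot p_B-V_B(p)|\le C(\vartheta+\rho)/\chi(R)\le\gamma\dot R .$$
Thus $p$ is still a $\gamma$-path.

In the coordinates of the next window, the displacement is $(I-\Pi)x+O(\rho^2)$. The exponential in (A.12) is now at most $e^{-c'\Delta/\delta}\le\vartheta$. The new displacement therefore has norm at most $C\Delta\le\sqrt\vartheta\rho$. The new projector is $\Pi+O(\rho)$, so the new tangential component is $O(\rho^2)$, which is at most $\vartheta\Delta$. This proves the first two claims for $j+1$.

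If $T$ interrupts a window, let $p$ follow $V$ exactly on that window. In all cases, $|S_{R_t}^{-1}(\theta_t-p(\tau_t))|\le C\rho\le\sqrt\delta$. The statements about singular values and products follow from compactness of $K$. ∎

The proof also covers bias correction. It multiplies $u_t$ by a bounded factor that equals $1+O(\delta^2)$ after $t_0$, and so adds only $O(\delta^{3/2})$ to $Z_t$.

*Proof of Corollary 4.4.* It suffices to check the middle inequality in (4.1) for all $t$. We have $R_t\le t$ and $R_t\le1+C\delta\eta t^{1-\alpha}$. If $\alpha>\frac12$, then
$$\eta_tR_t\log(R_t/\eta)\le C\eta t^{1-2\alpha}\log(t/\eta)\le C\eta\log(1/\eta)<c\delta.$$
Let $\alpha=\frac12$. For $t\le e^{2/\eta}$, use $\eta_tR_t\le\eta t^{-1/2}+\delta\eta^2$. For larger $t$, we have $\varepsilon\ge t^{-1/2}$, so $R_t^2\le1+2\tau_t/\sqrt\varepsilon\le2t^{3/4}$. Both ranges again give the bound $C\eta\log(1/\eta)$. The rates are those of $R_t$. ∎

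**Lemma A.1.** *Let $X_t$ be real martingale differences with $|X_t|\le Y_t$, where $Y_t$ is predictable, and fix $a>0$. With probability at least $1-4\eta^3$, every interval $I=[s,t]$ satisfies*
$$\Bigl|\sum_{i\in I}X_i\Bigr|\le\frac a2\sum_{i\in I}Y_i^2+\frac3a\log(t/\eta).$$

*Proof.* By Hoeffding's lemma, $\exp(\pm a\sum_IX_i-\frac{a^2}2\sum_IY_i^2)$ has expectation at most one. Each interval thus fails with probability at most $2(\eta/t)^3$. Sum over $s\le t$. ∎

**Lemma A.2.** *Let $X_t$ be real martingale differences bounded by a constant, $N_0=0$, and $N_t=\beta_2N_{t-1}+\delta X_t$. With probability at least $1-C\eta^3$, every interval $I=[s,t]$ satisfies*
$$N_t^2\le C\delta\log(t/\eta),\qquad\sum_{i\in I}N_{i-1}^4\le C\bigl(\delta^2|I|+\log(t/\eta)\bigr).$$

*Proof.* The first bound follows from Azuma's inequality and a union bound. For the second, expand $N_i^4$ and use $C\delta^2N^2\le\frac\delta2N^4+C'\delta^3$ to obtain
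$$\tfrac12N_{i-1}^4\le\delta^{-1}(N_{i-1}^4-N_i^4)+4\beta_2^3N_{i-1}^3X_i+C\delta^2.$$
Sum over $I$. Since $|N_i|\le C$, the telescoping term is at most $C\delta^{-1}N_{s-1}^2\le C\log(t/\eta)$. Since $N_i^6\le CN_i^4$, Lemma A.1 with a small constant $a$ bounds the martingale term by $\frac14\sum_IN_{i-1}^4+C\log(t/\eta)$. ∎

## B. Proof of Theorem 4.5

We begin with two observations.

*Comparison with $R$.* Suppose that $D(0)\asymp1$ and $\chi(D)\dot D\asymp1$. For $\Psi(x)=x+\frac12\sqrt\varepsilon x^2$, we get $\Psi(D)\asymp1+\tau\asymp\Psi(R)$. Hence $D\asymp R$ and $\dot R\asymp1/\chi(D)$, uniformly in $\varepsilon\in[0,1]$. A velocity error of size $\gamma\dot R$ is therefore a relative error $O(\gamma)$. By a continuity argument, if $\chi(D)\dot D\asymp1$ holds for $V$ in some region, then for small $\gamma$ it holds along every $\gamma$-path while the path stays in that region.

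*Every skewness is attainable.* Any symmetric tensor is a finite sum of cubes $z^{\otimes3}$. For each term, put mass $1/(6J^3)$ at $2Jz$ and mass $1/(3J^3)$ at $-Jz$. These atoms contribute mean zero, second moment $zz^\top/J$ and third moment $z^{\otimes3}$. For large $J$, symmetric atoms supply the remaining mass and covariance.

**(a)** Parametrize the orbit of one block by $(\varrho b,a/\varrho)$. Let $s_i,t_i$ be the second and third moments of the gradient in $b_i$ at $\theta^*$, and let $s_j',t_j'$ be those for $a_j$. Equation (3.2) decouples over the blocks and becomes
$$\dot\varrho\Bigl[\sum_ib_i^2\sqrt{s_i+\varepsilon\varrho^2}+\varrho^{-2}\sum_ja_j^2\sqrt{s_j'+\varepsilon\varrho^{-2}}\Bigr]=\sum_i\frac{b_it_i}{s_i+\varepsilon\varrho^2}-\sum_j\frac{a_jt_j'}{s_j'+\varepsilon\varrho^{-2}}.$$
For $\varrho\ge1$, the bracket is $\asymp\chi(\varrho)$. The right side is bounded and equals $\mathcal A_k+O(\varepsilon\varrho^2)$. Thus $\varrho$ increases, with $\chi(\varrho)\dot\varrho\asymp1$, as long as $\varepsilon\varrho^2$ is below a small constant. The comparison gives $\varrho\asymp R$ for all blocks, up to $R=c_0/\sqrt\varepsilon$.

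In (1.1), $t_1/s_1=-\frac19$, $s_j'=\frac29$ and $t_j'=-\frac2{27}$. For $\varepsilon\le\frac19$ and all $\varrho\ge1$, the right side is at least $-\frac19+\frac4{27}=\frac1{27}$.

**(b)** For unit $k$, omit the index $k$. The gradient coordinates are $\psi\langle a,x\rangle e_i$ and $\psi\langle b,e\rangle x_j$. Hence $\mathcal A_k$ is the expectation of
$$\psi(x)^3\Bigl[\langle a,x\rangle^3\sum_i\frac{b_ie_i^3}{s_i}-\langle b,e\rangle^3\sum_j\frac{a_jx_j^3}{s_j'}\Bigr],$$
which makes it a linear function of $\mathsf T$. By (H3), some input has $\psi(x)\langle a,x\rangle\ne0$. The cubics $\sum_ib_ie_i^3/s_i$ and $\langle b,e\rangle^3$ are nonzero and linearly independent, since only the second contains mixed monomials. So the linear function is nonzero.

**(c)** The inputs span $\mathbb R^n$, and $f-f^*=\frac12\mathbb E|(BA-W^*)x|^2$. This gives (H1) and (H2). Let $b_k$ be the columns of $B$ and $a_k$ the rows of $A$. On $\Gamma$,
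$$g^B_{ik}=e_i\langle a_k,x\rangle,\qquad g^A_{kj}=\langle b_k,e\rangle x_j.$$
Their second moments are $\asymp|a_k|^2$ and $\asymp|b_k|^2$, uniformly on $\Gamma$, which gives (H3). Their third moments are $\mathsf p_i(a_k)$ and $\mathsf q_j(b_k)$, where
$$\mathsf p_i(a)=\mathbb E\,e_i^3\langle a,x\rangle^3,\qquad\mathsf q_j(b)=\mathbb E\langle b,e\rangle^3x_j^3 .$$
These are cubic forms on the row space $\mathcal R$ and on the column space of $W^*$, respectively.

*All these forms can be prescribed independently by choosing $\mathsf T$.* A linear relation among their values, valid for all $\mathsf T$, amounts to an identity
$$\sum_ie_i^3P_i(x)+\sum_jQ_j(e)x_j^3=0.$$
Here $P_i$ is a combination of cubes $\langle a,x\rangle^3$ with $a\in\mathcal R$, and $Q_j$ is the analogous combination for the column space. The relation is trivial exactly when all $P_i$ and $Q_j$ vanish.

The identity holds for all $e$ and all inputs, hence for all $x$. Comparing mixed monomials in $x$ gives $P_i=\sum_jc_{ij}x_j^3$. Since $P_i$ is constant along each $z\perp\mathcal R$, we have $c_{ij}z_j=0$. For every $j$, some such $z$ has $z_j\ne0$. Thus all $P_i$ vanish, and then so do all $Q_j$.

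Parametrize $\Gamma$ by $B=B^*M$, $A=M^{-1}A^*$. A velocity $Z$ of $M$ gives the tangent vector $(BX,-XA)$ with $X=M^{-1}Z$. The right side of (3.2) is $\langle\mathcal A,X\rangle$, where
$$\mathcal A=B^\top\kappa^B-\kappa^AA^\top.$$

*Proof of (i).* Let $W^+$ be the pseudoinverse of $W^*$, so that $AW^+B=I$ on $\Gamma$. Choose $\mathsf T_0$ with
$$\mathsf p_i=0,\qquad\mathsf q_j(b)=-(W^+b)_j\,\mathbb E\langle b,e\rangle^2x_j^2.$$
For $\varepsilon=0$, this gives $\kappa^A=-(W^+B)^\top$ and $\mathcal A=I$. For any $\varepsilon$, define a model velocity $V^0$ of $M$ by
$$\langle\sigma^B\,(B^*V^0),B^*Z\rangle=\operatorname{tr}(M^{-1}Z)\qquad\text{for all }Z,$$
where $\sigma^B$ multiplies entrywise. This system decouples over the columns of $V^0$. If $\mathsf r_k$ is row $k$ of $M^{-1}$, then column $k$ solves a positive definite system with right side $\mathsf r_k$ and eigenvalues $\asymp|\mathsf r_k|+\sqrt\varepsilon$. Put
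$$D=(\det M)^{1/r},\qquad s=\frac{\|M^{-1}\|}{\|M^{-1}\|+\sqrt\varepsilon}.$$
Since $D\|M^{-1}\|\ge1$, along $V^0$ we have
$$\|\dot M\|\le C_1s,\qquad\dot D=\tfrac Dr\operatorname{tr}(M^{-1}V^0)\ge c_1s,$$
with $c_1,C_1$ independent of $M$ and $\varepsilon$.

Let $k_0=2+4C_1/c_1$, and consider the region $\|M\|\le k_0D$, $D\ge R_0/2$. There all singular values of $M$ are $\asymp D$, and $s\asymp1/\chi(D)$. The true system (3.2) differs from the model in two ways:

- The $A$-coordinates change its matrix by a relative amount $O(D^{-2})$.
- For $\mathsf T$ near $\mathsf T_0$, its right side changes by $O(D^{-2}+|\mathsf T-\mathsf T_0|)\,\|Z\|/D$.

So the true velocity is $V^0+O(R_0^{-2}+|\mathsf T-\mathsf T_0|)\,s$, uniformly in $\varepsilon$.

Take $R_0$ large and $\mathsf T$ close to $\mathsf T_0$. Any velocity within a small multiple of $s$ of the true one satisfies $\dot D\ge c_1s/2$ and $\|\dot M\|\le2C_1s$. Then $D$ and $k_0D-\|M\|$ both increase, so a path from $M=R_0I$ cannot leave the region. Also $\chi(D)\dot D\asymp1$. By the comparison, for small $\gamma$ this applies to every $\gamma$-path, and $M/R$ stays in a compact set of invertible matrices. Multiplying $\mathsf T$ by a positive number multiplies $V$ by that number, so the conclusion holds on an open cone.

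*Proof of (ii).* Let $\varepsilon=0$. A positive diagonal gauge transformation conjugates $\mathcal A$. It is therefore enough to exclude zeros on the submanifold $\Gamma_1\subset\Gamma$ where all $|a_k|=1$, which has dimension $r^2-r$. At each point, the linear map $\mathsf T\mapsto\mathcal A\in\mathbb R^{r\times r}$ is onto, because we may take $\kappa^A=0$ and $\kappa^B$ arbitrary. Thus $\{(\theta,\mathsf T):\theta\in\Gamma_1,\ \mathcal A=0\}$ is a manifold whose dimension is $r$ less than that of the space of all $\mathsf T$. Its projection to that space has measure zero. ∎

## C. Proof of Theorem 4.6

By (H2), near any compact subset of $\Gamma$,
$$f-f^*\asymp|\nabla f|^2\asymp\operatorname{dist}(\cdot,\Gamma)^2. \tag{C.1}$$
We use the notation and the stopping convention of Appendix A.

**(a)** Let $T_1=\lceil c_1\eta^{-2}/\log(1/\delta)\rceil$. For a small constant $c_1$, (4.1) holds up to time $2T_1$. Put $h=\delta/\log(1/\delta)$. For $T_1\le t\le2T_1$, Theorem 4.3, (A.7) and Lemma A.2 give
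$$\eta R_t\asymp h,\qquad\operatorname{dist}(\tilde\theta_t,K)\le\sqrt\delta,\qquad\mathcal E_t\le C\sqrt{\delta\log(1/\delta)}.$$
All these times are regular, and $u_{t-1}$ is bounded.

Set $z_t=\theta_t-\eta\hat\beta u_{t-1}$. Then $S_{R_t}^{-1}z_t=\tilde\theta_t+O(h)$, and
$$D_t:=S_{R_t}^{-1}(z_{t+1}-z_t)=-\eta S_{R_t}^{-1}d_t-\eta\lambda\tilde\theta_t.$$
Let $q_t\in K$ be nearest to $\tilde\theta_t$, and write $H=\nabla^2f(q_t)$ and $\hat g=g(q_t,\xi_t)$. By (A.3),
$$D_t=-\eta S_{R_t}^{-1}(\hat g/\sigma_t)+o(h),\qquad|\mathbb E_tD_t|\le Ch(|\mu_t|+\delta).$$
The $A$-coordinates and (H3) give $-\mathbb E_t\langle\hat g,D_t\rangle\ge c'h$. Every sample loss is constant on $\Gamma$, so $\hat g\perp\ker H$ and $|\langle\hat g,D_t\rangle|\le C|H^{1/2}D_t|$. Therefore $\mathbb E_t|H^{1/2}D_t|^2\ge c'h^2$.

Gauge invariance and Taylor expansion at $S_{R_t}^{-1}z_t$ now give
$$f(z_{t+1})-f(z_t)=\langle\nabla f(S_{R_t}^{-1}z_t),D_t\rangle+\tfrac12|H^{1/2}D_t|^2+o(h^2),$$
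$$\mathbb E_t\bigl[f(z_{t+1})-f(z_t)\bigr]\ge c'h^2-Ch(|\mu_t|^2+\delta^2).$$
Divide by $h$ and sum over $T_1\le t<2T_1$. The normalized increments are bounded and telescope to $O(\delta/h)$. Lemma A.1 with $a=\delta^2$ yields
$$\frac1{T_1}\sum_t|\mu_t|^2\ge c'h-C\delta^2-\frac{C\delta^{-2}\log(1/\delta)}{T_1}\ge\frac{c'h}2,$$
since $T_1\ge\delta^{-5}$. Apply (C.1) at $\tilde\theta_t$, and use $f(\tilde\theta_t)=f(\theta_t)$.

**(b)** Use the notation of Step 1 with $R_t\equiv1$, and stop on leaving a small neighborhood of $\Gamma_{\rm St}$. Up to time $t_0$ the iterate moves by $o(\delta)$, so $f-f^*=O(\delta^2)$.

We have $v_{t-1}=N_{t-1}+\delta\sum_{s<t}\beta_2^{t-1-s}\mathbb E_sg_s^2$. For $t_0\le t\le e^{c'/\delta}$ with $c'$ small, Lemma A.2 therefore places all entries of $w_t$ between two positive constants. Thus $u_{t-1}$, $u_t$ and $d_t$ are bounded, and (A.2) gives
$$\mathbb E_td_t=w_t^{-1/2}\mu_t+O(\delta).$$

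Let $\mathcal P_t$ act as the identity on $(B,\phi)$ and as $\nu\mathrm P_{A_t}$ on $A$. In each block, the chain rule gives $\mu^AA^\top=B^\top\mu^B$. Hence the normal part of $\mu^A$ is controlled by the Euclidean factor:
$$|\mu^A-\mathrm P_A\mu^A|=|\operatorname{sym}(B^\top\mu^B)|\le C|\mu^B|.$$
For $\nu\le\nu_0$, Young's inequality then gives
$$\langle\mu_t,\mathcal P_t(w_t^{-1/2}\mu_t)\rangle\ge c'|\mu^{B,\phi}_t|^2+\nu\bigl(c'|\mathrm P\mu_t^A|^2-C|\mathrm P\mu_t^A||\mu_t^B|\bigr)\ge c''\nu|\mu_t|^2. \tag{C.2}$$
This is the only place where $\nu$ needs to be small. In (1.1), symmetry makes the two entries of $w_t^A$ as close as we wish, after shrinking the neighborhood and the constant in the horizon. The constant in the cross term is then small, and (C.2) holds with $\nu=1$.

We have $\theta_{t+1}=\theta_t-\eta\mathcal P_tu_t+O(\eta^2)$. The quantity
$$\Phi_t=f(\theta_t)-f^*-\eta\hat\beta\langle\mu_t,\mathcal P_tu_{t-1}\rangle$$
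therefore satisfies $\Phi_{t+1}-\Phi_t=-\eta\langle\mu_t,\mathcal P_td_t\rangle+O(\eta^2)$. Apply (C.2), and Lemma A.1 with $Y_t=C|\mu_t|$ and a small constant $a$. For all $t_0\le s\le t$,
$$\Phi_{t+1}-\Phi_s\le\eta\sum_{i=s}^t\bigl(C\delta^2-c'|\mu_i|^2\bigr)+C\eta\log(t/\eta).$$

Choose $s$ as the last index in $[t_0,t]$ whose summand is positive, or as $t_0$ if there is none. By (C.1), $\Phi_s\le C\delta^2$. On the stated horizon, $\eta\log(t/\eta)\le C\delta^2$. Hence $f(\theta_{t+1})-f^*\le C\delta^2$. By (C.1) and feasibility, $\theta_{t+1}$ lies within $O(\delta)$ of $\Gamma_{\rm St}$, so the process is not stopped. ∎
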